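# Slower Is Not Safer: Prescribing the Parametrizations for Which Steepest Descent Follows an Optimal Path of Finite Length

Claude

*Autonomous unpublished manuscript*

Let $f(\cdot,\varepsilon)$ be strictly convex functions whose minimizers form a path of finite length ending at $x^*$. The solutions of $\dot u+\partial f(u,\varepsilon(t))\ni0$ may all converge to $x^*$, may all converge but not all to $x^*$, or may include one without a limit. We prove that two decreasing $C^1$ parametrizations $\varepsilon(t)$ behave alike if their speeds, at equal values of $\varepsilon$, are positive and comparable. For countable families of such parametrizations there is no other constraint: every compatible assignment of the three behaviors is realized by quadratic forms on $\mathbb R^3$. Dimension three is optimal. For the penalization-viscosity method with penalty exponent $0<\theta<1$ in a separable space, with several solutions and a path of finite length, we determine all possible sets of exponents $\alpha$ for which $t^{-\alpha}$ selects $x^*$. They are the $G_\delta$ sets lying between $(0,1]$ and $(0,1/\theta)$.

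## 1. Introduction

Suppose that a convex problem in a real Hilbert space $H$ is approximated by strictly convex functions $f(\cdot,\varepsilon)$, whose minimizers $x(\varepsilon)$ tend to a point $x^*$ as $\varepsilon\to0$. Attouch and Cominetti [3] proposed to reach $x^*$ by solving

$$\dot u(t)+\partial f(u(t),\varepsilon(t))\ni0. \tag{1}$$

Their Theorem 3.2 shows that $u(t)\to x^*$ if the path $x(\cdot)$ has finite length, $f(\cdot,\varepsilon)$ is strongly convex with a measurable modulus $\beta(\varepsilon)$, and

$$\int^{\infty}\beta(\varepsilon(t))\,dt=+\infty. \tag{2}$$

They describe two regimes. A slow parametrization selects $x^*$, which is their case (A). A fast one imitates steepest descent for the limit problem, which is their case (B). They also ask whether $u(t)$ has a limit for every parametrization [3, Sect. 5.2].

One might hope to locate the boundary between the two regimes by replacing $\beta$ in (2) with a better modulus. We show that in general there is no such boundary. The reason is visible in a simple computation.

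**Example.** Let $\nu(\phi)=(\cos\phi,\sin\phi)$ and consider $dy/d\phi=-k\langle\nu,y\rangle\nu$. This is steepest descent for a rotating quadratic form, and $k$ is the time spent per unit of angle. In the rotating frame the characteristic equation is $r^2+kr+1=0$. The decay rate is $k/2$ for small $k$, but is asymptotic to $1/k$ for large $k$. A fast rotation has no time to act, and a slow one carries the point along. Only intermediate speeds contract.

Define the *speed* $v$ of a parametrization by $\dot\varepsilon=-v(\varepsilon)$. Call two parametrizations *equivalent* if the ratio of their speeds is bounded above and away from zero. Under the assumptions of Section 2, which include finite length of the optimal path, we prove the following.

* Equivalent parametrizations have the same asymptotic type, among the three listed in the abstract (Corollary 3.2). This can fail for a convergent path of infinite length.
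* On a countable family of parametrizations, every assignment of types that respects equivalence is realized by positive definite quadratic forms on $\mathbb R^3$ (Theorem 4.4). In the plane there is a further constraint (Proposition 3.3).
* For the penalization-viscosity method of [3], taken with $0<\theta<1$ and several solutions in a separable space, the possible sets of successful exponents are exactly the $G_\delta$ sets between $(0,1]$ and $(0,1/\theta)$ (Theorem 5.1).

For instance, with $\theta=1/2$ there is a $C^1$ convex objective on $\mathbb R^3$, with one linear constraint, having the following property. For irrational $\alpha\in(1,2)$, all trajectories for $\varepsilon(t)=t^{-\alpha}$ converge to the solution of least norm. For rational $\alpha\in(1,2)$, some trajectory has no limit. In particular, the question of [3] has a negative answer even for power laws and a path of finite length.

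Much of the work following [3] gives sufficient conditions for one regime or the other. Cominetti, Peypouquet and Sorin [10] removed the conditions on $\dot\varepsilon$ for Tikhonov regularization. Baillon and Cominetti [5] proved convergence for the exponential penalty in linear programming. Attouch and Czarnecki [4] and Attouch, Cabot and Czarnecki [2] obtained general summability conditions for convergence, and [2] replaces strong convexity in (2) by quadratic growth at $x(\varepsilon)$. The combination of penalty and Tikhonov terms is studied in [14].

The closest results on changes of speed that we know concern the linear systems $\dot y=-Q(t)y$ of adaptive control. For bounded symmetric $Q\ge0$, *uniform* asymptotic stability is characterized by persistent excitation [1, 13], which is unaffected by a constant gain. Worst-case decay rates are studied in [9], and convergence without persistent excitation in [6]. Our comparison theorem requires neither linearity nor uniformity. We are not aware of an earlier description of the possible sets of successful parametrizations.

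Two devices below are borrowed. Transporting a vector by slowly turning projections is classical; see [12] for a recent use. Computing a conjunction by a commutator is the idea behind Barrington's theorem [7].

## 2. Basic Assumptions

A *scheme* is a family $f(\cdot,\varepsilon)$, $0<\varepsilon\le1$, of proper, lsc, strictly convex functions with a locally absolutely continuous path of minimizers $x(\varepsilon)\to x^*$. It is *short* if this path has finite length.

A *parametrization* is a $C^1$ map $\varepsilon$ from a half-line $[t_0,\infty)$ onto $(0,1]$ with $\dot\varepsilon<0$. Its speed $v$ is continuous and positive on $(0,1]$. It is *regular* if it is $C^2$ and $\ddot\varepsilon/\dot\varepsilon\to0$. In that case $v'(\varepsilon)\to0$ as $\varepsilon\to0$, and also $v(\varepsilon)\to0$ because $\int_0^1d\varepsilon/v=\infty$. The parametrizations $t^{-\alpha}$ and $M/\ln t$, with $\alpha,M>0$, are regular and pairwise inequivalent.

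Since we shall change time repeatedly, we use a slightly wider notion. A *system* is a family $(\varphi_s)_{s\ge s_0}$ of proper lsc convex functions, together with an absolutely continuous curve $x(s)\in\operatorname{Argmin}\varphi_s$ of finite length. We again denote its limit by $x^*$. A *trajectory* is a locally absolutely continuous solution of $\dot u+\partial\varphi_s(u)\ni0$ on some half-line. We assume that a trajectory starts from every point of $\operatorname{dom}\varphi_S$ at every time $S$. The system has

* **type (A)** if all trajectories converge in norm to $x^*$;
* **type (B)** if all converge in norm, but not all to $x^*$;
* **type (C)** if some trajectory does not converge in norm.

A short scheme and a parametrization define a system through (1), the existence of trajectories being assumed as in [3]. Its type is unchanged by an increasing $C^1$ diffeomorphism of time. In the time $s=\ln(1/\varepsilon)$ it becomes

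$$\varphi_s=\frac{\varepsilon}{v(\varepsilon)}\,f(\cdot,\varepsilon),\qquad\varepsilon=e^{-s}. \tag{3}$$

The schemes we construct are finite dimensional, with continuous gradients of at most linear growth. Their trajectories exist and also extend backwards, so for them it makes no difference to fix the initial time.

The *excess* of a system is $F_s(h)=\varphi_s(x(s)+h)-\varphi_s(x(s))\ge0$. If $u$ is a trajectory, we call $p=u-x$ a *centered trajectory*. Almost everywhere,

$$\dot p=-\xi-\dot x,\qquad\xi\in\partial F_s(p),\qquad d:=\langle\xi,p\rangle\ge F_s(p)\ge0.$$

Hence $\frac12\frac{d}{ds}|p|^2+d\le|\dot x||p|$, which gives

$$|p(s)|\le|p(S)|+\int_S^s|\dot x|\quad(s\ge S),\qquad\int^\infty d(s)\,ds<\infty. \tag{4}$$

In particular, $|p(s)|$ has a finite limit.

## 3. Constraints on the Types

### 3.1. *A comparison theorem*

**Theorem 3.1.** *Consider two systems on $H$ with excesses $F_s$ and $G_s$. Suppose that there are $K\ge1$, $r>0$ and an integrable function $e\ge0$ such that, for all large $s$ and all $|h|\le r$,*

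$$F_s(h)\le KG_s(h)+e(s),\qquad G_s(h)\le KF_s(h)+e(s).$$

*Then the systems have the same type.*

*Proof.* Let $x,\tilde x$ be the two curves of minimizers, and let $p$ be a centered trajectory of the first system. Choose $0<\kappa\le1/K$ with $\kappa\sup|p|\le r/2$. We show that the second system shadows $\kappa p$.

Take a large $S$ with $F_S(p(S))<\infty$. Convexity gives $F_s(\kappa p)\le\kappa F_s(p)$, so $G_S(\kappa p(S))<\infty$. Let $q$ be the centered trajectory of the second system with $q(S)=\kappa p(S)$. Write $\dot q=-\eta-\dot{\tilde x}$ with $\eta\in\partial G_s(q)$. By (4), $|q|\le r$ if $S$ is large enough. The subgradient inequalities give, almost everywhere,

$$\langle\eta,\kappa p-q\rangle\le G_s(\kappa p)-G_s(q)\le d+e-G_s(q)$$

and

$$\kappa\langle\xi,q-\kappa p\rangle=\kappa\langle\xi,q-p\rangle+\kappa(1-\kappa)d\le\kappa F_s(q)+d\le G_s(q)+e+d.$$

The terms $G_s(q)$, which are finite almost everywhere, cancel on addition. Therefore

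$$\frac12\frac d{ds}|q-\kappa p|^2\le2d+2e+2r\big(|\dot x|+|\dot{\tilde x}|\big).$$

The right-hand side is integrable and independent of $S$. Thus $\sup_{s\ge S}|q-\kappa p|$ can be made arbitrarily small, with $\kappa$ fixed.

If every centered trajectory of the second system tends to zero, it follows that $p\to0$. If every one converges, then $p$ is Cauchy at infinity. Exchanging the two systems completes the proof. ∎

Applying this to (3) gives the first constraint.

**Corollary 3.2.** *For a short scheme, equivalent parametrizations have the same type.*

**Example (A long optimal path).** Finite length cannot be dropped from the corollary. On $\mathbb R^2$ let

$$f(y,1/s)=\tfrac12a(s)\langle\nu(s),y-x(s)\rangle^2+\tfrac12e^{-s}|y-x(s)|^2,\qquad s\ge1.$$

Put $\delta_n=n^{-1/2}$. On $[n,n+1]$ let $a\ge0$ consist of three successive smooth pulses, during which the point $x$ and the unit vector $\nu$ are constant:

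1. $\int a=n$, $\ \nu=e_2$, $\ x=-\delta_ne_2$;
2. $\int a=\ln2$, $\ \nu=e_2$, $\ x=\delta_ne_2$;
3. $\int a=n$, $\ \nu\perp(1,\delta_n)$, $\ x=0$.

Between pulses, $x$ moves smoothly and monotonically along a segment. Thus $x^*=0$.

Take $\varepsilon(t)=k/t$ with $k>0$. In the time $s$ this multiplies the gradient by $k$. The first inequality in (4) gives $|y|=O(\sqrt n)$ on $[n,n+1]$. Put $\rho=1-2^{1-k}$. Up to exponentially small errors, the first two pulses replace $y_2$ by $\rho\delta_n$, and the third projects onto $\mathbb R(1,\delta_n)$. Up to such errors, therefore,

$$y_1(n+1)=\frac{ny_1(n)+\rho}{n+1},\qquad y_2(n+1)=\delta_ny_1(n+1),$$

and during each pulse $y$ moves along a segment. Hence every trajectory tends to $\rho e_1$. The parametrizations $k/t$ are all equivalent, but only $k=1$ selects $x^*$.

### 3.2. *A further constraint in the plane*

**Proposition 3.3.** *Consider a short scheme with $\dim H\le2$, and two parametrizations with $v_1\le v_2$. If the first has type* (B), *then the second does not have type* (C).

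*Proof.* In dimension one, convergence of $|p|$ excludes type (C). Let $H=\mathbb R^2$, use the time (3), and let $F_s$ be the excess for the second parametrization. The first has a centered trajectory $q\to z\ne0$. Its excess is at least $F_s$, so $\int^\infty F_s(q)\,ds<\infty$ by (4).

Let $p$ be a centered trajectory for the second parametrization. We may assume that $|p|\to\rho>0$. Suppose that $h=\langle p,z\rangle$ does not converge. Then $h$ crosses some interval $[a,b]\subset(-\rho|z|,\rho|z|)$ downwards infinitely often.

At large times with $h\in[a,b]$, the determinant of $(p,z)$ is bounded away from zero. Since $q\to z$, we can then write $z=\mu q+\sigma p$ with $0\le\mu\le2$ and $|\sigma|\le1$. As $\langle\xi,q\rangle\le F_s(q)+d$, at these times

$$\dot h=-\langle\xi+\dot x,z\rangle\ge-2F_s(q)-3d-|z||\dot x|.$$

The right-hand side is integrable, which excludes infinitely many downward crossings. So $h$ and $|p|$ both converge. The cluster set of $p$ is connected and has at most two points, and hence $p$ converges. ∎

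## 4. Realizing Arbitrary Types

### 4.1. *Half-turns*

Let $\nu_0,\nu_1$ be orthonormal vectors in $\mathbb R^2$ or $\mathbb R^3$, and put $\nu(\phi)=\cos\phi\,\nu_0+\sin\phi\,\nu_1$. A *half-turn* with continuous gain $k>0$ is the equation

$$y'=-k(\phi)\langle\nu(\phi),y\rangle\nu(\phi),\qquad0\le\phi\le\pi. \tag{5}$$

Its flow is nonexpansive and fixes the vectors orthogonal to $\nu_0,\nu_1$. Let $M$ be the map $y(0)\mapsto y(\pi)$. Let $M_\infty$ be the linear map that fixes the same vectors and satisfies $M_\infty\nu_0=0$ and $M_\infty\nu_1=-\nu_1$.

**Lemma 4.1.** *We have $\|M-\mathrm{Id}\|\le\pi\max k$ and $\|M-M_\infty\|\le6/\min k$. In $\mathbb R^2$ we also have $\|M\|<1$.*

*Proof.* The first bound follows by integrating (5). For the second, take $y(0)$ of norm one in the span of $\nu_0,\nu_1$. Set $q=\langle y,\nu\rangle$, $p=\langle y,\nu'\rangle$ and $k_0=\min k$. Then

$$q'=-kq+p,\qquad p'=-q.$$

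Since $|p|\le1$, we get $|q(\phi)|\le e^{-k_0\phi}+1/k_0$. Hence $|q(\pi)|\le3/(2k_0)$ and $|p(\pi)-p(0)|\le(1+\pi)/k_0$. The bound follows from $y(\pi)=-q(\pi)\nu_0-p(\pi)\nu_1$.

Finally, $|y(\pi)|=|y(0)|$ forces $q\equiv0$, and then $p\equiv0$. ∎

### 4.2. *Acting on one equivalence class*

Fix parametrizations $\varepsilon_j$, $j\in J=\{1,\dots,n\}$, and write $i\sim j$ for equivalence. We speak of the *regular case* when all parametrizations under consideration are regular.

Call $E\subset J$ *admissible* if, for every $\delta\in(0,1)$, there are a nondegenerate compact interval $I\subset(0,\delta)$ and a number $c>0$ such that, on $I$,

$$v_j\le\delta c\quad(j\in E),\qquad v_j\ge c/\delta\quad(j\in J\setminus E). \tag{6}$$

In the regular case we also require $c\le\delta|I|$. An admissible set cannot separate equivalent indices.

**Lemma 4.2.** *The set $J$ is admissible. If $i\not\sim j$, some admissible set contains exactly one of $i,j$.*

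*Proof.* Let $i\not\sim j$. After exchanging the indices if necessary, choose $\sigma_k\to0$ with $v_j(\sigma_k)/v_i(\sigma_k)\to\infty$. Pass to a subsequence along which every ratio $v_l(\sigma_k)/v_i(\sigma_k)$ converges in $[0,\infty]$. Let $E$ consist of the indices $l$ with a finite limit. Let $c_k$ be the geometric mean of $v_i(\sigma_k)$ and $\min_{l\notin E}v_l(\sigma_k)$. Then

$$v_l(\sigma_k)/c_k\to0\quad(l\in E),\qquad v_l(\sigma_k)/c_k\to\infty\quad(l\notin E).$$

For $E=J$, these limits hold with any $\sigma_k\to0$ and $c_k=k\max_lv_l(\sigma_k)$. In both situations, continuity gives (6) on a short interval around $\sigma_k$ when $k$ is large.

In the regular case we have $c_k\to0$, provided that for $E=J$ we let $\sigma_k$ decrease fast enough. Take $I=[\sigma_k,\sigma_k+c_k/\delta]$. Since $v_l'\to0$, the oscillation of each $v_l$ on $I$ is $o(c_k)$. Thus (6) holds for large $k$, with $c_k=\delta|I|$. ∎

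Given $I$ and $c$ as in (6), choose a smooth decreasing bijection $\phi:I\to[0,\pi]$ with $|\phi'|\le4/|I|$, whose derivatives all vanish at the endpoints. On $I$ put

$$Q(\varepsilon)=c\,|\phi'(\varepsilon)|\,\nu(\phi(\varepsilon))\nu(\phi(\varepsilon))^{T}. \tag{7}$$

While $\varepsilon_j(t)$ crosses $I$, the equation $\dot y=-Q(\varepsilon_j(t))y$ is a half-turn with gain $c/v_j$. By Lemma 4.1, its propagator is within $6\delta$ of $M_\infty$ if $j\in E$, and within $6\delta$ of the identity if $j\in J\setminus E$. We call these limiting maps the *ideal* propagators. In the regular case, $\|Q\|\le4\delta$ on $I$.

Now work in $\mathbb R^3$. On the plane $\Pi=\operatorname{span}(e_1,e_2)$, let $R_\omega$ be the rotation through the angle $\omega$, and let $S_\omega$ be the reflection fixing $R_\omega e_1$.

A *letter* $(E,\omega)$, with $E$ admissible, stands for the block (7) with $\nu_0=e_3$ and $\nu_1=R_\omega e_2$. Its ideal propagator preserves $\Pi$. It acts there as $S_\omega$ for $j\in E$, and as the identity for the other indices. Words in these letters are composed from right to left.

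**Lemma 4.3.** *Fix $i\in J$. There is an integer $L$ such that, for every $\omega$, some word $W(\omega)$ of length at most $L$, with all angles in $[-|\omega|,|\omega|]$, acts ideally on $\Pi$ as $R_\omega$ for $j\sim i$ and as the identity for $j\not\sim i$.*

*Proof.* By Lemma 4.2 there are admissible sets $E_1,\dots,E_r$ such that $j\sim i$ exactly when no $E_l$ separates $j$ from $i$. Put

$$V_l=(E_l,0)\quad\text{if }i\in E_l,\qquad V_l=(J,0)(E_l,0)\quad\text{otherwise}.$$

Then $V_l$ acts as $S_0$ for the indices on the same side of $E_l$ as $i$, and as the identity for the others. Define

$$W_0(\omega)=(J,\omega/2)(J,0),\qquad W_l(\omega)=W_{l-1}(\omega/2)\,V_l\,W_{l-1}(-\omega/2)\,V_l.$$

We have $S_{\omega/2}S_0=R_\omega$ and $R_{\omega/2}S_0R_{-\omega/2}S_0=R_\omega$. By induction, $W_l(\omega)$ acts as $R_\omega$ if none of $E_1,\dots,E_l$ separates $j$ from $i$, and as the identity otherwise. Take $W=W_r$. ∎

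### 4.3. *The realization theorem*

**Theorem 4.4.** *Let $\varepsilon_1,\varepsilon_2,\dots$ be parametrizations, and assign to each a type $T_j$ among* (A), (B), (C). *The following are equivalent.*

(i) *There is a short scheme for which every $\varepsilon_j$ has type $T_j$.*

(ii) *$T_i=T_j$ whenever $\varepsilon_i$ and $\varepsilon_j$ are equivalent.*

*In that case one can take $H=\mathbb R^3$ and $f(x,\varepsilon)=\frac12\langle Q(\varepsilon)x,x\rangle$, with $Q$ positive definite and $C^\infty$ on $(0,1]$, so that $x(\varepsilon)\equiv0$. If all the parametrizations are regular, one can also require $Q(\varepsilon)\to0$ as $\varepsilon\to0$. Dimension three cannot in general be lowered.*

*Proof.* Corollary 3.2 shows that (i) implies (ii). By Proposition 3.3, the assignment of (B) to $t^{-1}$ and (C) to $t^{-2}$ is impossible in dimension at most two. It remains to construct $Q$ under (ii).

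Choose indices $i_n\le n$ so that each positive integer occurs infinitely often. Put $\Omega_n=\pi/2$, $0$ or $\pi$ according as $T_{i_n}$ is (A), (B) or (C).

(a) *The $n$th stage.* Apply Lemma 4.3 with $J=\{1,\dots,n\}$ and $i=i_n$. Choose an integer $N$, and then $\delta$, so that

$$2\pi L/N\le2^{-n-1},\qquad6\delta(NL+2)\le2^{-n-1}.$$

The stage consists of $N$ copies of $W(\Omega_n/N)$, followed by two blocks with $E=J$. The first of these has $(\nu_0,\nu_1)=(e_3,e_2)$ and the second has $(\nu_0,\nu_1)=(e_2,e_3)$. Together they act ideally as the orthogonal projection onto $\mathbb Re_1$.

Realize each block by (7), with accuracy parameter at most $\delta$, on an interval to the left of all intervals used before. Do this for all stages and set $Q=0$ elsewhere. The intervals accumulate only at zero, so $Q$ is smooth and positive semidefinite. In the regular case it tends to zero.

(b) *The effect of a stage.* For $j\le n$, let $U_{n,j}$ be the propagator across stage $n$ for $\varepsilon_j$. Put $\tau_{n,j}=\cos\Omega_n$ if $j\sim i_n$, and $\tau_{n,j}=1$ otherwise. All actual and ideal propagators have norm at most one, so errors add. Hence

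$$\operatorname{dist}(U_{n,j}y,\mathbb Re_1)\le2^{-n}|y|,\qquad|U_{n,j}e_1-\tau_{n,j}e_1|\le2^{-n}. \tag{8}$$

Suppose that $T_j$ is (B). We claim that the solution entering the stage at $e_1$ stays within $2^{-n}$ of $e_1$ throughout the stage.

Indeed, either $j\not\sim i_n$ or $\Omega_n=0$, so each copy of $W$ acts ideally on $\Pi$ as the identity. At the end of each copy the solution is therefore within $2^{-n-1}$ of $e_1$. During a letter of angle $\omega$, the point $R_\omega e_1$ is stationary, so the distance to $e_1$ increases by at most $2|\omega|$. During one copy it thus increases by at most $2\pi L/N$. The last two blocks leave $e_1$ stationary. This proves the claim.

(c) *The types.* Fix $j$ and a trajectory $y$ with initial norm at most one. Its norm is nonincreasing. Write its value at the end of stage $n$ as $a_ne_1+r_n$, with $r_n\perp e_1$. For large $n$, (8) gives

$$|r_n|\le2^{-n},\qquad|a_n-\tau_{n,j}a_{n-1}|\le3\cdot2^{-n}. \tag{9}$$

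If $T_j$ is (A), then $\tau_{n,j}=0$ infinitely often, and so $y\to0$.

In the other two cases $|\tau_{n,j}|=1$ for all $n\ge j$. Consider the particular trajectory starting at $e_1$ at the end of a stage $n_0\ge\max(j,3)$. It satisfies (9) for all $n>n_0$, and hence $|a_n|\ge5/8$.

If $T_j$ is (C), then $\tau_{n,j}=-1$ infinitely often, so this trajectory has no limit.

If $T_j$ is (B), then $\tau_{n,j}=1$ for all $n\ge j$, so $a_n$ converges for every trajectory. By the claim, $|y-a_{n-1}e_1|\le3\cdot2^{-n}$ throughout stage $n$. Thus all trajectories converge, and the particular one has a nonzero limit.

(d) *Strict convexity.* Choose a smooth $\beta>0$ on $(0,1]$ such that $\beta\le\min(1/n,v_1,\dots,v_n)$ on $[1/(n+1),1/n]$. Then $\beta\to0$, and $\int_0^1\beta/v_j\,d\varepsilon<\infty$ for every $j$. By (3) and Theorem 3.1, replacing $Q$ by $Q+\beta\,\mathrm{Id}$ changes none of the types. ∎

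**Corollary 4.5.** *The implication "if $\varepsilon_1$ has type* (A), *then so does $\varepsilon_2$" holds for all short schemes if and only if the two parametrizations are equivalent.*

Condition (2) reads $\int_0^1\beta/v\,d\varepsilon=\infty$, so it persists when $v$ is decreased. By Theorem 4.4, there is a quadratic scheme for which $t^{-2}$ has type (A) and $t^{-1}$ does not. For that scheme, no function $\beta\ge0$ whatsoever makes (2) necessary and sufficient for type (A).

## 5. Power Laws in the Penalization-Viscosity Method

We now treat an uncountable family of parametrizations, within one of the concrete methods of [3]. Let $f_0$ be convex and Lipschitz on $H$, and let $\mathcal C$ be closed and convex. Consider

$$f(x,\varepsilon)=f_0(x)+\frac1{2\varepsilon^\theta}\operatorname{dist}(x,\mathcal C)^2+\frac\varepsilon2|x|^2. \tag{10}$$

Trajectories exist, since (1) is a Lipschitz perturbation of the flow of $\partial f_0$ [8, Chap. III]. By strong convexity, $x(\cdot)$ is locally Lipschitz on $(0,1]$.

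**Theorem 5.1.** *Let $0<\theta<1$ and $\Sigma\subset(0,\infty)$. The following are equivalent.*

(i) *There is a short scheme* (10) *on a separable Hilbert space, with more than one point in $\operatorname{Argmin}_{\mathcal C}f_0$, such that*

$$\Sigma=\{\alpha>0:\ t^{-\alpha}\text{ has type (A)}\}.$$

(ii) *$\Sigma$ is a $G_\delta$ set and $(0,1]\subset\Sigma\subset(0,1/\theta)$.*

*Under* (ii), *one can take $H=\mathbb R^3$, $\mathcal C$ a plane and $f_0$ of class $C^1$. One can require in addition that, for small $\varepsilon$, the optimal path runs monotonically along a segment to the solution of least norm, and that every $\alpha\in(0,1/\theta)\setminus\Sigma$ gives type* (C).

### 5.1. *Necessity*

Assume (i). Criterion (2), with $\beta(\varepsilon)=\varepsilon$, gives $(0,1]\subset\Sigma$.

The flow is nonexpansive, so type (A) can be tested on integer initial times and a countable dense set of initial points. Fix one such datum and denote its trajectory by $u_\alpha$. By (4), $u_\alpha\to x^*$ if and only if

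$$\inf_t\Big(|u_\alpha(t)-x(t^{-\alpha})|+\int_0^{t^{-\alpha}}|x'(\varepsilon)|\,d\varepsilon\Big)=0.$$

For fixed $t$ the expression is continuous in $\alpha$, by monotonicity of $\partial f_0$ and Gronwall's lemma. The infimum is therefore nonnegative and upper semicontinuous, and its zero set is a $G_\delta$. Hence $\Sigma$ is a $G_\delta$.

It remains to exclude $\alpha\ge1/\theta$. Normalize $\min_{\mathcal C}f_0=0$, let $L$ be a Lipschitz constant of $f_0$, and choose a solution $z\ne x^*$. Put $\lambda=\varepsilon^\theta$, and denote the minimizer and the minimum of (10) by $x_\lambda$ and $\mu(\lambda)$. Since $f_0\ge-L\operatorname{dist}(\cdot,\mathcal C)$,

$$-L^2\lambda/2\le\mu(\lambda)\le|z|^2\lambda/2. \tag{11}$$

For $\lambda\le1/2$ put $w_\lambda=(z+x_{2\lambda})/2$. This curve has finite length, and $\operatorname{dist}(w_\lambda,\mathcal C)\le\frac12\operatorname{dist}(x_{2\lambda},\mathcal C)$. By convexity of $f_0$, for some constant $K$,

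$$0\le e(\lambda):=f(w_\lambda,\lambda^{1/\theta})-\mu(\lambda)\le\tfrac12\mu(2\lambda)-\mu(\lambda)+K\lambda^{1/\theta}.$$

Moreover,

$$\int_\delta^{1/2}\Big(\tfrac12\mu(2\lambda)-\mu(\lambda)\Big)\frac{d\lambda}{\lambda^2}=\int_{1/2}^1\frac{\mu(\lambda)}{\lambda^2}d\lambda-\int_\delta^{2\delta}\frac{\mu(\lambda)}{\lambda^2}d\lambda,$$

and this is bounded as $\delta\to0$ by (11). Since $\theta<1$, we conclude that $\int_0^{1/2}e(\lambda)\lambda^{-2}d\lambda<\infty$.

If $\lambda=t^{-\alpha\theta}$ with $\alpha\theta\ge1$, then $|dt/d\lambda|\le\lambda^{-2}$, so $e$ is integrable in $t$. Writing $w(t)=w_{\lambda(t)}$, every trajectory satisfies

$$\tfrac12\tfrac d{dt}|u-w|^2\le e+|\dot w||u-w|.$$

A trajectory started on $w$ sufficiently late therefore remains as close to $w$ as we please. Since $w\to(z+x^*)/2\ne x^*$, we have $\alpha\notin\Sigma$.

### 5.2. *A planar model*

Assume (ii). Put $\gamma=1/(\alpha\theta)-1$, and let $\Gamma$ be the image of $\Sigma$ under this change of variable. It is a nonempty $G_\delta$ subset of $(0,\infty)$.

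**Lemma 5.2.** *There are numbers $\gamma_n\ge n^{-1/2}$, with equality infinitely often, such that:*

(a) *if $\gamma\in\Gamma$, then $|\gamma-\gamma_n|\le1/n$ infinitely often;*

(b) *if $\gamma\in(0,\infty)\setminus\Gamma$, then $|\gamma-\gamma_n|\ge n^{-1/2}$ for all large $n$.*

*Proof.* Write $\Gamma$ as a decreasing intersection of open subsets of $(0,\infty)$. In every component of each of these sets, choose an increasing sequence $(t_l)_{l\in\mathbb Z}$ tending to the two endpoints. List all the resulting pairs $\big([t_l,t_{l+1}],(t_{l-1},t_{l+2})\big)$, with multiplicity, as $(I_k,O_k)$. A point of $\Gamma$ lies in infinitely many $I_k$. Any other point lies in only finitely many $O_k$.

Choose successive finite blocks $B_k$ of integers, with gaps between them. Start $B_k$ so late that $n^{-1/2}\le\operatorname{dist}(I_k,\mathbb R\setminus O_k)$ for $n\in B_k$. Make it so long that $I_k$ is covered by intervals of radius $1/n$, $n\in B_k$, with centers $\gamma_n\in I_k$. This is possible because the harmonic series diverges. Outside the blocks put $\gamma_n=n^{-1/2}$.

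The covering gives (a). The choice of starting points gives (b) and, since $0\notin O_k$, the bound $\gamma_n\ge n^{-1/2}$. ∎

Let $\chi$ be smooth on $[0,1]$, positive inside and flat at the endpoints, with $\int_0^1\chi^2=\pi$. Put $\phi(\tau)=\int_0^\tau\chi^2$. With $\nu$ as in (5), in $\mathbb R^2$, define

$$c(s)=e^{-n\gamma_n/2}\chi(s-n)\,\nu(\phi(s-n)),\qquad n\le s\le n+1,\quad n\ge n_0,$$

and $c=0$ on $[0,n_0]$. This function is smooth. Since $n\gamma_n\ge\sqrt n$, we can fix $n_0$ so large that

$$|c(s)|+|c'(s)|\le\frac1{3(2+s)}. \tag{12}$$

**Lemma 5.3.** *For $\gamma>0$, the planar system $\varphi_s(y)=\frac12e^{\gamma\lfloor s\rfloor}\langle c(s),y\rangle^2$, with $x(s)\equiv0$, has type* (A) *if $\gamma\in\Gamma$ and type* (C) *otherwise.*

*Proof.* On $[n,n+1]$ the flow is a half-turn with constant gain $k_n=e^{n(\gamma-\gamma_n)}$.

If $\gamma\in\Gamma$, then $k_n\in[1/e,e]$ infinitely often. By Lemma 4.1 and compactness, these half-turns contract by a common factor less than one. The others are nonexpansive, so all trajectories tend to zero.

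If $\gamma\notin\Gamma$, then for every large $n$ either $k_n\le e^{-\sqrt n}$ or $k_n\ge e^{\sqrt n}$. The second alternative occurs infinitely often, because $\gamma_n=n^{-1/2}$ infinitely often. The half-turn sends $\nu_1$ to within $6e^{-\sqrt n}$ of $\nu_1$ in the first case, and of $-\nu_1$ in the second. These errors are summable. A trajectory started at $\nu_1$ at a large integer time thus comes within $1/2$ of each of $\pm\nu_1$ at arbitrarily large times. ∎

### 5.3. *Construction of the objective*

We now encode this time-dependent system in a single convex function of $x=(y,z)\in\mathbb R^2\times\mathbb R$. The variable $z$ will serve as a clock. Take $\mathcal C=\{z=0\}$.

(a) *Two auxiliary functions.* Put

$$m(z)=\frac{1}{\sqrt z\,(2+\ln(1/z))}\quad(0<z\le1),\qquad m(z)=\tfrac12\quad(z\ge1).$$

Then $m$ is nonincreasing and $\sqrt z\,m(z)$ is nondecreasing. Let $\psi$ be the $C^1$ convex function that vanishes for $z\le0$ and has $\psi''=m^2$ for $z>0$. On $(0,1]$ we have $\psi'(z)=1/(2+\ln(1/z))$. Define

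$$b(z)=\sqrt z\;c(\ln(1/z))\quad(0<z\le1),\qquad b(z)=0\quad\text{otherwise}.$$

By (12), $b$ is continuous and $|b'|\le m/3$ on $(0,\infty)$.

Let $\ell_\zeta$ be the affine function tangent to $\psi$ at $\zeta$, and put $D(z,\zeta)=\psi(z)-\ell_\zeta(z)$. We claim that, for $0<\zeta\le1$,

$$|b(z)-b(\zeta)|^2\le D(z,\zeta)\quad(z\in\mathbb R),\qquad D(z,\zeta)\le\frac{(z-\zeta)^2}{\zeta}\quad(z\le1). \tag{13}$$

For $0\le p<q$ we have

$$|b(q)-b(p)|\le\tfrac13\sqrt q\,m(q)\int_p^q\sigma^{-1/2}d\sigma\le\tfrac23m(q)(q-p),$$

while $D(p,q)$ and $D(q,p)$ are both at least $\frac12m(q)^2(q-p)^2$. This proves the first inequality for $z\ge0$. For $z<0$, use $b(z)=b(0)$ and $D(z,\zeta)\ge D(0,\zeta)$.

For the second inequality, if $z\ge\zeta/2$, use $\psi''\le1/(2\zeta)$ on $[\zeta/2,1]$. If $z<\zeta/2$, use $D(z,\zeta)\le\psi'(\zeta)|z-\zeta|\le|z-\zeta|/2$.

(b) *The objective.* Let

$$U(y,z)=\psi(z)+\langle b(z),y\rangle^2+\big((4|x|^2-1)^+\big)^2.$$

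By (13), $|b(z)|^2\le D(0,z)\le z\psi'(z)$ on $(0,1]$. Thus $|b|\le1$ and $|b(z)|^2=o(z)$ as $z\to0$. In particular $U$ is differentiable everywhere. It is also nonnegative and superlinear.

Let $g\ge0$ be the convex envelope of $U$. It is differentiable, by a standard argument (compare [11]). By superlinearity, each $x$ is a finite convex combination $\sum\lambda_ix_i$, with $\lambda_i>0$ and $g(x)=\sum\lambda_iU(x_i)$. Any affine function supporting $g$ at $x$ then touches $U$ from below at $x_1$, so its slope must be $\nabla U(x_1)$.

Choose $L>\max_{|x|\le1/2}|\nabla g(x)|$ and put

$$f_0(x)=-z+\min_{w\in\mathbb R^3}\{g(w)+L|x-w|\}.$$

The minimum defines a nonnegative Lipschitz convex function, equal to $g$ for $|x|\le1/2$. Each of its subgradients at $x$ belongs to $\partial g(w)$, where $w$ attains the minimum. So $f_0$ is differentiable and, being convex, of class $C^1$. On $\mathcal C$ it is nonnegative, and it vanishes there for $|y|\le1/2$. The solution set thus contains a disc, and its element of least norm is $0$.

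For $0<\zeta\le1$, the convex function $\ell_\zeta(z)+\frac12\langle b(\zeta),y\rangle^2$ lies below $U$, and hence below $g$. When $|y|\le1$ this follows from (13), since

$$\tfrac12\langle b(\zeta),y\rangle^2\le\langle b(z),y\rangle^2+D(z,\zeta).$$

When $|y|>1$, the last term of $U$ exceeds $\frac12|y|^2$. Combining this lower bound with $g\le U$ and (13), we obtain for $|x|\le1/2$

$$\tfrac12\langle b(\zeta),y\rangle^2\le g(y,z)-\ell_\zeta(z)\le2\langle b(\zeta),y\rangle^2+\frac{3(z-\zeta)^2}{\zeta}. \tag{14}$$

(c) *The optimal path.* Put $\Lambda=\varepsilon^{-\theta}+\varepsilon$, and let $\zeta=\zeta(\varepsilon)\in(0,1)$ be the unique solution of

$$\Lambda\zeta=1-\psi'(\zeta). \tag{15}$$

Then $\frac12\le\Lambda\zeta\le1$, and for small $\varepsilon$ the number $\zeta$ decreases to zero with $\varepsilon$. On the ball $|x|\le1/2$, up to an additive constant depending on $\varepsilon$,

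$$f(x,\varepsilon)=g(y,z)-\ell_\zeta(z)+\frac\Lambda2(z-\zeta)^2+\frac\varepsilon2|y|^2.$$

When $\zeta\le1/4$, (14) shows that $(0,\zeta)$ is a local minimizer, hence the global one. The scheme is therefore short, with the path described in the theorem. Moreover, for $|(y,h)|\le1/4$,

$$\tfrac14P\le f\big(x(\varepsilon)+(y,h),\varepsilon\big)-f(x(\varepsilon),\varepsilon)\le4P+\varepsilon,\qquad P=\langle b(\zeta),y\rangle^2+\frac{h^2}{\zeta}. \tag{16}$$

(d) *The dynamics.* By Section 5.1, only $1<\alpha<1/\theta$ remains to be considered. Let $\varepsilon=t^{-\alpha}$ and, for large $t$, use the time $s=\ln(1/\zeta)$. Equation (15) reads

$$t^{\alpha\theta}+t^{-\alpha}=e^s\,\frac{1+s}{2+s}.$$

Thus $t$ is asymptotic to $e^{(1+\gamma)s}$. Logarithmic differentiation shows that $dt/ds$ is asymptotic to $t/(\alpha\theta)$.

The excess in the time $s$ is the middle term of (16) multiplied by $dt/ds$. The error term $\varepsilon\,dt/ds$ is integrable in $s$, because $\alpha>1$. Also,

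$$e^{(1+\gamma)s}P=e^{\gamma s}\langle c(s),y\rangle^2+e^{(2+\gamma)s}h^2.$$

By Theorem 3.1, our system has the same type as the system

$$\tfrac12e^{\gamma\lfloor s\rfloor}\langle c(s),y\rangle^2+\tfrac12e^{(2+\gamma)s}h^2.$$

Here the variables decouple, and $h\to0$. By Lemma 5.3 the type is (A) if $\alpha\in\Sigma$ and (C) otherwise. This proves Theorem 5.1. ∎

**Remark.** The convergence result for (10) in [3] assumes $\theta>1$, in which case $x(\varepsilon)$ tends to the solution $x^*$ of least norm. No irregular set of exponents occurs in that range, as an argument in the spirit of [10] shows. For any solution $z$,

$$\tfrac12\tfrac d{dt}|u-z|^2+\tfrac\varepsilon2|u-z|^2\le f(z,\varepsilon)-\min f(\cdot,\varepsilon)\le\tfrac12L^2\varepsilon^\theta+\tfrac\varepsilon2\big(|z|^2-|x(\varepsilon)|^2\big),$$

where $L$ is a Lipschitz constant of $f_0$. The right-hand side is $o(\varepsilon)$ for $z=x^*$, so $u\to x^*$ when $\alpha\le1$. It is integrable when $\alpha>1$, so a trajectory started late at $z$ stays near $z$. If there are several solutions, the successful exponents are therefore exactly $(0,1]$.

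## 6. Open Problems

1. Which assignments of types to a countable family are possible in the plane? Proposition 3.3 gives one constraint beyond equivalence, and we do not know a complete list.
2. For the scheme (10) with $\theta<1$ and a short path, which sets of exponents can have type (B)?
3. Theorem 5.1 concerns power laws. For which other continuous families of pairwise inequivalent parametrizations is every $G_\delta$ subfamily the set of type (A) for some short scheme?
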